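\documentclass[journal]{IEEEtran}

\usepackage{amsmath,amssymb,enumitem}

\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{lemma}{\textbf{Lemma}}
\newtheorem{corollary}{\textbf{Corollary}}
\newtheorem{definition}{\textbf{Definition}}

\def\RR{\mathbb{R}}
\def\CC{\mathbb{C}}
\def\LL{\mathbb{L}}
\def\C{\mathcal{C}}
\def\G{\mathcal{G}}
\def\view{{\sf View}}

\title{\LARGE \bf A Galois Criterion for Exact and Private Distributed Computation of Algebraic Functions on Bounded Real Inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Gupta, Katz and Chopra showed that a network of $n$ agents can average bounded real inputs exactly, with perfect privacy against passive colluders. This paper determines which analytic algebraic functions can be computed exactly and privately with an honest majority, up to a thin set of inputs that some agent can recognize from its own input and the output. Protocols may use arbitrary piecewise smooth local computations and must stop almost surely. The criterion is that the local Galois group at each input lie in a subnormal subgroup of the global Galois group that fixes the function. If this holds on a compact set of inputs, a fixed number of real messages gives perfect privacy against any $t<n/2$ agents on a $(t+1)$-connected network. If it fails along a manifold that no agent can recognize, every exact protocol leaks statistical distance at least $1/n$ to a single agent. In this model, the minimizer of a strongly convex average of monic quartic costs can be computed privately on every compact set of inputs, while the same statement is false for sextic costs. A simple largest eigenvalue of an average of symmetric matrices can be computed privately near an input if and only if the \emph{other} eigenvalues are distinct.
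\end{abstract}

\section{Introduction}
\label{sec:intro}

\emph{Distributed average consensus} is often one step of a larger task. Agents average their costs in order to find a minimizer, their covariance matrices in order to find a leading eigenvalue, or their normal equations in order to find an estimate. The data are real numbers, and the desired result is an algebraic function of them that carries much less information than the average does.

Gupta, Katz and Chopra~\cite{gkc} compute the average of bounded real inputs exactly by adding masks that are uniform modulo one and cancel over the network. A passive coalition that is not a vertex cut learns nothing beyond the average. They close by noting that the method also computes functions of the form $g(\sum_i h_i(s_i))$. That use discloses the inner sum, which is more than the value of $g$ unless $g$ is injective. It is natural to ask which functions of real inputs can be computed exactly while disclosing \emph{only their value}.

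For inputs from finite sets, every function can be computed privately when the honest agents are a majority~\cite{bgw}. This fails over the integers~\cite{cgk}. Schemes that multiply real numbers directly accept a small leakage~\cite{guo,soleymani}, or trade accuracy against differential privacy~\cite{cadambe,hu}. Perfectly private addition on the circle was studied again in~\cite{torus}, where the lack of a multiplication on the circle is pointed out. Yu et al.~\cite{yu} study the leakage of exact order statistics when an eavesdropper reads every link. We know of no published characterization of the algebraic functions of real inputs that can be computed with perfect privacy over private links.

Impossibility results are known for parties that are confined to field operations~\cite{woodruff,aab}. Galois and monodromy groups are also the classical means of showing that a function has no formula of a given kind~\cite{khovanskii}. In our setting the agents have no such restriction. Each may evaluate any smooth function, including the target function itself, and the obstruction comes from privacy.

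\subsection{Summary of Contribution}

We consider functions $f$ that are real-analytic and algebraic. The polynomial equation satisfied by $f$ has other roots, called the conjugates of $f$. They may be complex, and they may branch at an input where $f$ itself is analytic. We call $f$ \emph{admissible} at an input if the group of that branching lies in a subnormal subgroup of the Galois group that fixes $f$. We prove the following.

\begin{enumerate}
\item Suppose $n>2t$ and no set of at most $t$ agents is a vertex cut. If $f$ is admissible throughout a compact set, it has an exact protocol on that set that is perfectly private against $t$ agents. The protocol has a fixed number of steps, uses only semialgebraic operations, and needs no trusted party (Theorem~\ref{thm:suff}).

\item Suppose $f$ is inadmissible along a manifold on which each agent's input and the output vary freely. Then every exact protocol near that manifold leaks statistical distance at least $1/n$ to a single agent. This holds on every network, for arbitrary piecewise $C^\infty$ local computations, and for any almost surely finite number of steps (Theorem~\ref{thm:nec}). The constant $1/n$ cannot be improved.

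\item The two results match outside finitely many hypersurfaces, each given by an equation in one agent's input and the output (Theorem~\ref{thm:char}). For a function of the average that is released with a private offset, they match at every input (Corollary~\ref{cor:avg}).
\end{enumerate}

Thus a function can be analytic, well conditioned and computable without any case distinction, and still have no private protocol. Section~\ref{sec:illus} gives exact answers for polynomial optimization, largest eigenvalues and spectral factorization.

The arithmetic layer of our protocol adapts known techniques: the masks of~\cite{gkc}, the polynomial sharing of~\cite{bgw}, transmission along disjoint paths~\cite{ddwy}, and resharing among subsets of agents~\cite{laur}. Opening a randomized instance and solving it in public goes back to~\cite{afk,barilan}. Our main additions are a sampler that gives the opened instance exactly the same distribution for all inputs, its use for roots of polynomials, and the lower bound. The lower bound uses the linear disjointness of constants from differential algebra~\cite{kolchin}.

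\section{Notation and Preliminaries}
\label{sec:not}

A map is \emph{semialgebraic} if its graph is described by finitely many real polynomial equations and inequalities. A \emph{Nash function} is a semialgebraic real-analytic function. We use the basic properties of these objects from~\cite{bcr}.

Let $f$ be a Nash function on a connected open semialgebraic set $\Omega\subset\RR^N$ with coordinates $s$. Let $P$ be its minimal polynomial over $\CC(s)$, let $\LL$ be the splitting field of $P$, and let $\Gamma$ be the Galois group of $\LL/\CC(s)$. We write $\Gamma_f$ for the subgroup that fixes $f$.

For $a\in\Omega$ let $O_a=\CC[[s-a]]$, with fraction field $M_a$. Taylor expansion embeds $\CC(s,f)$ in $M_a$. Extend this embedding to $\LL$, with values in an algebraic closure of $M_a$. The \emph{local group} $\Gamma_a\le\Gamma_f$ is the Galois group of $P$ over $M_a$. It describes how the conjugates of $f$ are permuted near $a$. A different extension conjugates $\Gamma_a$ by an element of $\Gamma_f$, which does not affect the next definition.

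\begin{definition}{(Admissibility)}
The function $f$ is \emph{admissible} at $a$ if some subnormal subgroup of $\Gamma$ lies between $\Gamma_a$ and $\Gamma_f$. That is, there is a chain
\[
\Gamma=H_0\trianglerighteq H_1\trianglerighteq\cdots\trianglerighteq H_m,
\qquad \Gamma_a\le H_m\le\Gamma_f ,
\]
in which each group is normal in the preceding one.
\end{definition}

In particular $f$ is admissible at $a$ if $\Gamma_a$ is trivial. This is the case when the coefficients of $P$ are defined at $a$ and its roots there are distinct.

A \emph{separable program} at $a$ is a finite list of complex-valued analytic germs at $a$, each of which is one of the following:
\begin{itemize}
\item a constant or a coordinate;
\item a sum or product of earlier germs;
\item the reciprocal of an earlier germ that is nonzero at $a$;
\item a root of a monic polynomial whose coefficients are earlier germs and whose complex roots at $a$ are \emph{all} distinct.
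\end{itemize}

Let $A$ be the integral closure of $\CC[s]$ in $\LL$, and let $Y$ be the affine variety with coordinate ring $A$. The group $\Gamma$ acts on $Y$ with quotient $\CC^N$.

\begin{lemma}
\label{lem:alg}
The following hold.
\begin{enumerate}[label=(\roman*)]
\item $\Gamma_a$ is the stabilizer of a point of $Y$ above $a$.
\item If $f$ is admissible at $a$, its germ occurs in a separable program at $a$.
\item The inadmissible points form a semialgebraic set.
\item If $\Gamma$ acts primitively on the roots of $P$, then $f$ is admissible at $a$ if and only if $\Gamma_a$ is trivial.
\end{enumerate}
\end{lemma}
(Lemma~\ref{lem:alg} is proved in Appendix~\ref{app:alg}.)

We also use the completeness theorem for finite functions~\cite{bgw,al}.

\begin{lemma}
\label{lem:bgw}
Let $n>2t$, and let every two agents share a private link. Consider a randomized map, with rational probabilities, that takes a finite-valued input from each agent and returns a finite-valued output to each agent. It is realized by a protocol with a fixed number of finite-valued messages such that, for any set of at most $t$ agents, the law of their view given all inputs and outputs depends only on their own inputs and outputs.
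\end{lemma}

\subsection{Problem Formulation}
\label{sec:prob}

The $n$ agents are the nodes of a connected undirected graph $\G$, whose edges are private and authentic links. Agent $i$ holds $s_i\in\RR^{d_i}$, and $s=(s_1,\ldots,s_n)\in\RR^N$. When the dimensions agree we write $\bar s=\frac1n\sum_i s_i$.

A real function on a Euclidean space is \emph{piecewise smooth} if the space has a partition into countably many Borel \emph{pieces}, on each of which the function agrees with a $C^\infty$ function defined on an open set containing that piece. Semialgebraic functions, the fractional part, and all Borel functions with countable range are piecewise smooth. Maps that interleave the digits of several reals are not allowed.

A \emph{protocol} is a finite or infinite sequence of steps. At step $k$ a designated agent draws a fresh uniform $\omega_k\in(0,1)$ and computes
\[
y_k=\varphi_k(V_k),
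\]
where $\varphi_k$ is piecewise smooth. Here $V_k$ is the agent's current \emph{view}: its input, its random numbers including $\omega_k$, and the numbers it has computed or received. The step may prescribe that $y_k$ be sent to a neighbor. Adaptive behavior is expressed through the pieces and through dummy messages.

Some pieces are marked. An agent's output is the number it computes at the first step at which its view lies in a marked piece. The protocol \emph{computes $f$ on} $D$ if, for every $s\in D$, every agent almost surely outputs $f(s)$. Vector outputs are treated componentwise. A protocol is \emph{finite semialgebraic} if it has finitely many steps and all the $\varphi_k$ and marked pieces are semialgebraic. The protocol of~\cite{gkc}, with the sum taken along a spanning tree, is an example.

Adversarial agents are passive. For a coalition $\C$, let $\view_\C(s)$ be the joint view of its members over the whole protocol.

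\begin{definition}{(Privacy)}
A protocol that computes $f$ on $D$ is \emph{perfectly $t$-private} if $\view_\C(s)$ and $\view_\C(s')$ have the same law whenever $|\C|\le t$ and $s,s'\in D$ satisfy $s_\C=s'_\C$ and $f(s)=f(s')$. Its \emph{leakage} is the supremum of the statistical (total variation) distance between these two laws, over all such pairs with $|\C|=1$.
\end{definition}

For the average, perfect privacy in this sense is the notion used in~\cite{gkc}. Agent $i$ is entitled to know
\[
\kappa_i(s)=(s_i,f(s))\in\RR^{d_i+1}.
\]

\begin{definition}{(Concealed manifold)}
A nonempty smooth submanifold $\Sigma\subset\Omega$ is \emph{concealed} if the restriction of every $\kappa_i$ to $\Sigma$ is a submersion.
\end{definition}

Near a concealed manifold, no agent can tell from $\kappa_i(s)$ whether $s$ lies on it. Some condition of this kind is needed in a lower bound. For instance, agent~1 can simply announce any function of $s_1$, admissible or not.

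\section{Private Distributed Computation of Algebraic Functions}
\label{sec:pm}

The protocols of this section assume that
\begin{equation}
\label{eq:net}
\begin{gathered}
t\ge1,\quad n>2t,\quad\text{and}\\
\text{no set of at most $t$ agents is a vertex cut of $\G$.}
\end{gathered}
\end{equation}

Fix a large integer $\Lambda>4n$. A \emph{hidden real} with value $x$, where $|x|\le\Lambda/4$, is a list of shares $\xi_i\in[0,\Lambda)$, one for each agent, with $\sum_i\xi_i\equiv x\pmod\Lambda$. An agent enters a number by taking it, modulo $\Lambda$, as its share while the others take zero. The values of all hidden reals below have bounds that do not depend on $\Lambda$, so $\Lambda$ can be chosen last. A hidden complex number is a pair of hidden reals. A \emph{hidden discrete value} is shared additively modulo an integer.

A subprotocol is \emph{silent} if, for every $|\C|\le t$, the law of what $\C$ sees during it, conditioned on the earlier data of \emph{all} agents, depends only on the earlier view of $\C$. A sequence of silent subprotocols is silent.

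\begin{lemma}
\label{lem:ops}
Under~\eqref{eq:net}, the following operations have silent, finite semialgebraic implementations.
\begin{enumerate}[label=(\alph*)]
\item Any finite computation on hidden discrete values and finite-valued data of the agents, with a hidden result. It may use uniform discrete draws, which are independent of the earlier data and of the view of $\C$.
\item Sums and products of hidden reals, and conversion of a hidden integer to a hidden real.
\item \emph{Rounding}: from a hidden real $x$, a hidden integer $\lfloor x-\theta\rfloor$ with a random $\theta\in[0,n)$. For each $\C$, one can define $\theta$ so that the operation stays silent when $\theta$ is added to the view of $\C$.
\item \emph{Coin}: from a hidden real $x\in[\frac18,\frac12]$, a hidden bit whose probability of being $1$, given the earlier data and the view of $\C$, is exactly $x$.
\end{enumerate}
A hidden real can also be \emph{opened} to all agents. Given the earlier data, the law of what $\C$ sees during an opening depends only on its earlier view and the opened value.
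\end{lemma}
(Lemma~\ref{lem:ops} is proved in Appendix~\ref{app:ops}.)

The protocol of~\cite{gkc} rests on the fact that $x+u$ modulo one says nothing about $x$ when $u$ is uniform. The next lemma replaces $x+u$ by any polynomial map that is locally invertible in $u$.

\begin{lemma}
\label{lem:mask}
Assume~\eqref{eq:net}. Let $\Phi:\RR^p\times\RR^d\to\RR^d$ be a polynomial map with $\det\partial_u\Phi(x^0,u^0)\ne0$, and let $U$ be a neighborhood of $u^0$. There are a neighborhood $X$ of $x^0$ and a finite semialgebraic subprotocol that takes a hidden $x\in X$, produces a hidden $u\in U$, and opens $\Phi(x,u)$. The subprotocol is silent, \emph{including the opening}.
\end{lemma}
(Lemma~\ref{lem:mask} is proved in Appendix~\ref{app:mask}.)

The lemma applies to complex polynomial maps as well, by separating real and imaginary parts. It supplies the two remaining operations of a separable program.

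\emph{Reciprocals.} Let $x$ be hidden and close to $x^0\ne0$. Take $\Phi(x,u)=xu$ and $u^0=1$. For small neighborhoods the opened value $c=xu$ is bounded away from zero. Agent~1 enters $1/c$, and the agents form the hidden product $u\cdot(1/c)=1/x$.

\emph{Roots.} Let $x$ be the hidden coefficient vector of a monic polynomial of degree $d\ge2$. Suppose $x$ is close to a point $x^0$ at which the roots $z_1,\ldots,z_d$ are distinct, and that $z_1$ is wanted. Identify $u\in\CC^d$ with a polynomial of degree less than $d$, and let $u^0(Z)=Z$. Let $\Phi(x,u)$ be the vector of non-leading coefficients of the Tschirnhaus transform
\[
\chi(Z)=\prod_{j=1}^d\bigl(Z-u(z_j)\bigr).
\]
By symmetry in the $z_j$, the map $\Phi$ is polynomial. Its derivative in $u$ at $(x^0,u^0)$ is a Vandermonde matrix followed by the derivative of the map from roots to coefficients. Both are invertible because the $z_j$ are distinct. So Lemma~\ref{lem:mask} opens $\chi$ silently.

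For small neighborhoods, $w=u(z_1)$ is the root of $\chi$ nearest to $z_1(x^0)$, and $\chi'(w)$ is bounded away from zero. Agent~1 enters $w$ and $1/\chi'(w)$. The agents then evaluate
\begin{equation}
\label{eq:root}
z_1=\frac1{\chi'(w)}\sum_{j=1}^d z_j\prod_{l\ne j}\bigl(w-u(z_l)\bigr).
\end{equation}
The identity holds because only the term $j=1$ survives. By symmetry the sum is a polynomial in $(x,u,w)$, so Lemma~\ref{lem:ops}(b) suffices.

Now let $f$ be admissible on a compact set $D$. By Lemma~\ref{lem:alg}(ii), each $a\in D$ has a separable program for $f$. On a small ball around $a$, the arguments of its reciprocals and roots stay in the neighborhoods required above. Choose finitely many such balls, with centers $a^j$ and radii $\epsilon_j$, so that the concentric balls of radii $\epsilon_j/2$ cover $D$. The protocol is as follows.
\begin{enumerate}
\item The agents round their inputs locally to a finite grid, obtaining $\hat s$ with $|\hat s-s|<\min_j\epsilon_j/4$. They compute hidden bits $b_j$ that indicate the first index with $|\hat s-a^j|<3\epsilon_j/4$.
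\item For every $j$ they run the $j$th program on the hidden point $s^j=a^j+b_j(s-a^j)$, obtaining a hidden $f(s^j)$.
\item They form $\sum_jb_jf(s^j)$ and open it.
\end{enumerate}

\subsection{Privacy Analysis}
\label{sec:pa}

The index in Step~1 exists, and its ball contains $s$. For that index $s^j=s$, and for all others $s^j=a^j$. So every program runs inside its ball, and the opened value is exactly $f(s)$. Everything before the last opening is silent, so up to that point the law of the view of $\C$ depends only on $s_\C$. The last opening adds a dependence on $f(s)$ only. Several functions can be evaluated in this way and opened together. We have proved:

\begin{theorem}
\label{thm:suff}
Assume~\eqref{eq:net}. Let $f$ be a Nash function, or a vector of Nash functions, each admissible at every point of a compact set $D\subset\Omega$. Then a perfectly $t$-private, finite semialgebraic protocol computes $f$ on $D$.
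\end{theorem}

The converse holds for all the protocols of Section~\ref{sec:prob}.

\begin{theorem}
\label{thm:nec}
Suppose that a protocol, on any network, computes a Nash function $f$ on an open set $U\subset\Omega$ with leakage less than $1/n$. Then every concealed manifold $\Sigma\subset U$ contains a point at which $f$ is admissible.
\end{theorem}

The proof, in Appendix~\ref{app:nec}, has two parts. First, privacy implies that on a set of executions of positive probability no view gains dimension when the input leaves $\Sigma$. Second, the functions of such a view form an algebraically closed field of power series. Adjoining that field replaces the current Galois group of $P$ by a normal subgroup. The steps of the protocol therefore produce a subnormal chain.

The bound $1/n$ is attained on bounded input sets under~\eqref{eq:net}. The agents choose one agent publicly and uniformly at random and send it their inputs privately, and that agent announces $f(s)$.

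For nonzero real polynomials $\psi_i$ in $d_i+1$ variables, put
\[
\Omega_\psi=\{s\in\Omega:\ \psi_i(s_i,f(s))\ne0\ \text{for all } i\}.
\]
Unless $f$ depends locally on one agent's input alone, $\Omega_\psi$ is dense in $\Omega$. Each omitted input can be recognized by some agent from its own input and the output.

\begin{theorem}
\label{thm:char}
Assume~\eqref{eq:net}, and let $f$ be a Nash function. The following are equivalent.
\begin{enumerate}[label=(\roman*)]
\item For some $\psi$, the function $f$ is admissible throughout $\Omega_\psi$.
\item For some $\psi$, it has a perfectly $t$-private, finite semialgebraic protocol on every compact subset of $\Omega_\psi$.
\item For some $\psi$, it has a protocol with leakage less than $1/n$ on some neighborhood of each point of $\Omega_\psi$.
\end{enumerate}
\end{theorem}
(Theorem~\ref{thm:char} is proved in Appendix~\ref{app:char}.)

Outside the omitted inputs, then, nothing is gained by allowing transcendental operations, unbounded running time or small leakage, or by asking for privacy against only one agent.

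Now let $g$ be a Nash function on a connected open semialgebraic set $W\subset\RR^d$. The three groups attached to $g(\bar s)$ at $a$ are those attached to $g$ at $\bar a$, because a linear change of coordinates and the addition of unused variables do not alter them. Adding a polynomial to the function does not alter them either. Give each agent a further input $r_i\in\RR$, so that $g(\bar s)$ can be used without being disclosed.

\begin{corollary}
\label{cor:avg}
Assume~\eqref{eq:net}, let $f(s,r)=g(\bar s)+\bar r$, and consider an input with $\bar s=w\in W$. If $g$ is admissible at $w$, then $f$ has a perfectly $t$-private, finite semialgebraic protocol on a neighborhood of this input. Otherwise every protocol for $f$ on any neighborhood of this input has leakage at least $1/n$.
\end{corollary}

For the first claim, run a separable program on a single ball. For the second, apply Theorem~\ref{thm:nec} to the affine space $\{\bar s=w\}$. It is concealed, since $s_i$, $r_i$ and $\bar r$ vary freely on it.

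\section{Illustration}
\label{sec:illus}

Assume~\eqref{eq:net}. We say that $f$ is \emph{private near} $a$ if it has a perfectly $t$-private, finite semialgebraic protocol on some neighborhood of $a$. We say that it \emph{leaks near} $a$ if every protocol on every neighborhood of $a$ has leakage at least $1/n$.

Rational functions have trivial $\Gamma$. So weighted averages and least-squares estimates are private near every input at which their denominators are nonzero, and neither the total weight nor the normal equations need be opened.

The next three examples have the form $f=g(\bar s)$, with no offset. Suppose that $g$ is inadmissible along a smooth curve on which its derivative is nonzero. The inputs whose average lies on the curve form a concealed manifold: a change in $s_i$ can be cancelled by another agent, and that agent can also move $\bar s$ along the curve. By Theorem~\ref{thm:nec}, $f$ leaks near each such input.

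\emph{1) Distributed optimization.} Each agent holds a monic polynomial cost in one variable, of degree $2k$ and with zero constant term. Its other coefficients are the agent's input. Let $p$ be the derivative of the average cost, and let $\Omega$ be the convex open set on which $p'>0$ on all of $\RR$. The minimizer $f$ is the unique real root of $p$. This root is simple, so $f$ is a Nash function.

Here $\Gamma$ is the symmetric group $S_{2k-1}$, and the variety $Y$ of $g$ is the affine space of ordered roots. By Lemma~\ref{lem:alg}(i) and (iv), $f$ is admissible exactly when $p$ has no repeated complex root. Repeated roots persist along the curve of translates $p(Z-y)$, on which $f$ has derivative~$1$. Hence $f$ is private near an input if $p$ has distinct complex roots, and leaks near it otherwise.

For quartic costs, $p$ has one real root and one pair of non-real roots, which are always distinct. So Theorem~\ref{thm:suff} applies on every compact subset of $\Omega$. For every $k\ge3$, the polynomial $p=2kZ(Z^2+1)^{k-1}$ has $p'>0$ on $\RR$ and has repeated roots. For example, the minimizer leaks near any input whose average cost is
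\[
Z^6+3Z^4+3Z^2 .
\]

\emph{2) Largest eigenvalue.} The inputs are real symmetric $d\times d$ matrices with $d\ge3$. Let $f$ be the largest eigenvalue of $\bar s$, near an input $a$ at which that eigenvalue is simple. Every permutation of the eigenvalues arises from a loop of complex symmetric matrices: move the distinct entries of a diagonal matrix to a permuted position, then rotate the matrix back. Thus $\Gamma=S_d$.

If the eigenvalues of $\bar a$ are distinct, $f$ is private near $a$. Suppose instead that $\lambda$ is a repeated eigenvalue. On a plane inside its eigenspace, add $\left(\begin{smallmatrix}\alpha&\beta\\ \beta&-\alpha\end{smallmatrix}\right)$. This gives the eigenvalues $\lambda\pm\sqrt{\alpha^2+\beta^2}$, which are not power series in $(\alpha,\beta)$. The eigenvalues are integral over the integrally closed ring $O_a$, so they do not all lie in $M_a$. Thus $\Gamma_a$ is nontrivial, and $f$ is inadmissible by Lemma~\ref{lem:alg}(iv). The same holds along the line $\bar a+yI$, so $f$ leaks near $a$. In particular it leaks near $\bar a=\mathrm{diag}(100,1,1)$, despite the large spectral gap.

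\emph{3) Spectral factorization.} The inputs are monic real polynomials of degree $d$, whose average has roots $\mu_1,\ldots,\mu_d$ outside $(-\infty,0]$. Let $\lambda_j$ be the square root of $\mu_j$ with positive real part. The stable factor $\prod_j(Z+\lambda_j)$ is the polynomial sought in steady-state filtering. Let $f=\sum_j\lambda_j$ be its first non-leading coefficient. Here $Y$ has coordinates $\lambda_j$, the group $\Gamma=\{\pm1\}^d\rtimes S_d$ acts by signed permutations, and $\Gamma_f=S_d$.

If $d=2$, then $\Gamma$ has order $8$, so all its subgroups are subnormal. Hence $f$ is private near every input, including those with $\mu_1=\mu_2$, where $\Gamma_a$ is nontrivial.

Let $d\ge3$. If the $\mu_j$ are distinct, $\Gamma_a$ is trivial and $f$ is private near $a$. Otherwise $\Gamma_a$ contains a reflection, which is a transposition because $\Gamma_a\le S_d$. The only subnormal subgroup of $S_d$ that contains a transposition is $S_d$ itself. If $S_d$ were subnormal in $\Gamma$, long iterated commutators of sign changes with any fixed permutation would lie in $\{\pm1\}^d\cap S_d$ and so be trivial. Every permutation would then act unipotently on $\mathbb F_2^d$, which is false for a $3$-cycle. So $f$ is inadmissible. Scaling the $\mu_j$ by a positive number gives the required curve, and $f$ leaks near $a$.

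\section{Conclusion}
\label{sec:dis}

With an honest majority and the connectivity needed for private averaging, a subnormality condition on Galois groups decides which Nash functions can be computed exactly and privately by piecewise smooth protocols, up to inputs that an agent can recognize. Where the condition holds, a fixed number of real messages gives perfect privacy. Where it fails along a concealed manifold, no protocol has smaller leakage than trusting a randomly chosen agent.

The results concern exact computation. Any fixed quantization of $f$ with quantized inputs is a finite function and is covered by Lemma~\ref{lem:bgw}. We have not settled the inputs omitted in Theorem~\ref{thm:char} in general, nor the case of transcendental $f$. We have also not optimized the protocol, whose length can be exponential in the number of agents and in the input dimension.

\appendix

\subsection{Proof of Lemma~\ref{lem:alg}}
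\label{app:alg}

We use Zariski's theorem that the completion of a local ring of a normal variety is a domain~\cite[Ch.~VIII, \S13]{zs}. We also use the fact that algebraic power series converge.

(i) Since $O_a$ is complete, its integral closure in the algebraic closure of $M_a$ is a local ring with residue field $\CC$. The residue map, restricted to $A$, defines a point $y\in Y$ above $a$, and $\Gamma_a$ fixes $y$. The ring $A\otimes_{\CC[s]}O_a$ is the product of the completed local rings at the points of the orbit $\Gamma y$. Each factor is a domain, so $\LL\otimes_{\CC(s)}M_a$ is a product of at most $|\Gamma y|$ fields. By Galois theory it is a product of exactly $[\Gamma:\Gamma_a]$ fields. Hence $\Gamma_a$ is the whole stabilizer of $y$.

(ii) Take a chain $H_0,\ldots,H_m$ without repetitions, and let $A_j$ be the ring of $H_j$-invariants of $A$. Since $\Gamma_a\le H_j$, we have $A_j\subset M_a$. Since $O_a$ is integrally closed, $A_j\subset O_a$. We show by induction that each element of $A_j$ occurs in a separable program. This is clear for $A_0=\CC[s]$.

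The group $H_j/H_{j+1}$ acts on $Y/H_{j+1}$. By (i) and the inclusion $\Gamma_a\le H_{j+1}$, the image of $y$ has trivial stabilizer. Choose $\vartheta\in A_{j+1}$ with distinct values at the points of its orbit. Then
\[
\prod_{\gamma\in H_j/H_{j+1}}(Z-\gamma\vartheta)
\]
has coefficients in $A_j$ and distinct roots at $a$. So $\vartheta$ occurs in a separable program. It generates the fraction field of $A_{j+1}$ over that of $A_j$, and the discriminant $\delta\in A_j$ of this polynomial is nonzero at $a$. The standard inclusion $\delta A_{j+1}\subset A_j[\vartheta]$ completes the induction.

Let $B\subset O_a$ be the localization of $A_m$ at the image of $y$. Its completion is a domain of dimension $N$ that maps onto $O_a$, so it equals $O_a$. Since $H_m$ fixes $f$, we can write $f=b/b'$ with $b,b'\in B$. Then $b\in b'O_a\cap B=b'B$ by faithful flatness. So $f\in B$, that is, $f$ is a quotient of elements of $A_m$ with denominator nonzero at $a$.

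(iii) Call a subgroup $J\le\Gamma_f$ bad if no subnormal subgroup of $\Gamma$ lies between $J$ and $\Gamma_f$. The points of $Y$ fixed by some bad subgroup form a Zariski closed, $\Gamma_f$-invariant set. This set is the common zero set of finitely many $\Gamma_f$-invariant elements $b_l\in A$. A subgroup of $\Gamma_f$ that contains a bad subgroup is bad. So, by (i), $a$ is inadmissible exactly when all $b_l$ vanish at $y$.

Each $b_l$ is a rational expression in $s$ and $f$. At every $a\in\Omega$ its germ lies in $O_a$ and has constant term $b_l(y)$. Thus $a\mapsto b_l(y)$ is the continuous extension to $\Omega$ of a semialgebraic function on a dense subset. It is semialgebraic, and so is its zero set.

(iv) We may assume $\Gamma\ne1$. Let $H\le\Gamma_f$ be subnormal in $\Gamma$. By a theorem of Wielandt, a minimal normal subgroup of a finite group normalizes every subnormal subgroup~\cite[Theorem~2.6]{isaacs}. In a primitive group, a minimal normal subgroup is transitive. It preserves the nonempty set of roots fixed by $H$, so $H$ fixes every root. Hence $H=1$, and the claim follows.

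\subsection{Proof of Lemma~\ref{lem:ops}}
\label{app:ops}

\emph{Links.} All messages below lie in $\mathbb T=\RR/\Lambda\mathbb Z$, or in finite sets that we embed in $\mathbb T$. By Menger's theorem, two nonadjacent agents are joined by $t+1$ internally disjoint paths. The sender splits its message into $t+1$ summands, uniform subject to their sum, and sends one along each path. If both ends are honest, $\C$ sees at most $t$ summands, and these are independent and uniform. Otherwise $\C$ knows the message anyway. So we may assume that $\G$ is complete.

\emph{Discrete computation.} Apply Lemma~\ref{lem:bgw} to the map that reconstructs the hidden arguments, carries out the computation, and returns fresh shares of the result. The shares returned to $\C$ are uniform and independent of the result. This proves (a).

\emph{Refreshing and opening.} To refresh a hidden real, add the masks of~\cite{gkc}: each agent $i$ sends a uniform $r_{ij}\in\mathbb T$ to every $j\ne i$, and adds $\sum_j(r_{ji}-r_{ij})$ to its share. This is silent. Given the earlier data and the view of $\C$, the new honest shares are uniform subject to their sum. To see this, fix an honest agent $h$; each other honest agent $i$ adds its own unseen uniform term $r_{hi}$. To open a hidden real, refresh it and publish the shares. The sum of the honest shares is determined by the value and by the shares of $\C$, which proves the claim about openings.

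\emph{Lookup.} Suppose that $\ell$ is a hidden discrete value and that each agent $j$ knows a real function $F_j$ on its range. We compute shares of $\sum_jF_j(\ell)$ modulo $\Lambda$. Shares can be added locally, so it suffices to share $bx$ for a hidden bit $b$ and a real $x$ known to one agent. Write $bx=x/2+\beta x/2$, where $\beta=2b-1$.

By Lemma~\ref{lem:bgw}, give the members of each set $S$ of $t+1$ agents a common sign $\beta_S$, the signs being uniform subject to $\prod_S\beta_S=\beta$. Some $S$ is disjoint from $\C$, so the signs seen by $\C$ are independent and uniform. Start with shares of $x/2$ and treat the sets $S$ in turn. Every agent splits its share into $t+1$ summands, uniform subject to their sum, and hands one to each member of $S$. Each member adds what it receives and multiplies by $\beta_S$. The other agents take zero as their share. Since $\C$ receives at most $t$ summands from each honest agent, this is silent. The final shares add up to $\beta x/2$.

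In particular, a lookup converts a hidden integer to a hidden real.

\emph{Products.} For a hidden real $x$, write $\sum_i\xi_i=x+\Lambda m$. Since $|x|+n<\Lambda/2$, the integer $m$ is the one nearest to $\Lambda^{-1}\sum_i\lfloor\xi_i\rfloor$. So $m$ can be computed as a hidden discrete value.

Each agent $i$ draws independent uniform $c_{il}\in[0,\Lambda)$ and forms the real polynomial $p_i(Z)=\xi_i+\sum_{l=1}^tc_{il}Z^l$. For $j=1,\ldots,n$ it writes
\[
p_i(j)=\alpha_{ij}+\Lambda m_{ij},\qquad \alpha_{ij}\in[0,\Lambda),\quad m_{ij}\in\mathbb Z.
\]
It sends $\alpha_{ij}$ to agent $j$, and enters the bounded integer $m_{ij}$ as a hidden discrete value. The integer matrix $(j^l)_{j\in\C,\,1\le l\le t}$ has full row rank, so it maps $\mathbb T^t$ onto $\mathbb T^{|\C|}$. Hence $(\alpha_{ij})_{j\in\C}$ is uniform for each honest $i$, and this step is silent.

The polynomial $p=\sum_ip_i-\Lambda m$ has $p(0)=x$. Agent $j$ knows $p(j)$ as a function of the hidden integers. Construct $\tilde p$ in the same way for a second hidden real $\tilde x$. Since $p\tilde p$ has degree at most $2t<n$, interpolation gives public constants $\lambda_j$ with
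\[
x\tilde x=\sum_{j=1}^n\lambda_j\,p(j)\,\tilde p(j).
\]
One lookup computes this sum. This proves (b).

\emph{Rounding.} Refresh $x$ and compute the hidden integer $\sum_i\lfloor\xi_i\rfloor-\Lambda m$. Fix an honest agent $h$, and let $\theta$ be the sum of the fractional parts of the shares $\xi_i$ with $i\ne h$. The computed integer is $\lfloor x-\theta\rfloor$. Given the earlier data and the view of $\C$, the number $\theta$ is a quantity known to $\C$ plus $n-|\C|-1\ge1$ independent uniform variables on $[0,1)$. This proves (c).

\emph{Coin.} Put $B=8n$. Draw a hidden uniform sign $\beta$, and round $\beta Bx$ to a hidden integer $I$. Then $|\beta I/B-x|\le1/8$, so $\beta I/B\in[0,1]$. By (a), draw a hidden bit with this rational probability.

If $e$ is uniform on $[0,1)$, then $\mathbb E\lfloor y-e\rfloor=y-1$ for every real $y$. So the expectation of $I$, given the earlier data, the sign $\beta$ and the view of $\C$, is $\beta Bx-c$, where $c$ is a function of the view alone. By silence, $\beta$ is still uniform given the earlier data and the view. Averaging $\beta I/B$ over $\beta$ removes $c$ and leaves $x$. This proves (d).

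\subsection{Proof of Lemma~\ref{lem:mask}}
\label{app:mask}

We use rejection sampling with a fixed number of trials. The acceptance probability includes a correction that exactly offsets the event that all trials fail.

\emph{Constants.} Translate so that $u^0=0$ and $\Phi(x^0,0)=0$. Write $\Phi_x=\Phi(x,\cdot)$ and $Q(r)=[-r,r]^d$. Let $\Delta=\pm\gamma\det\partial_u\Phi$, with the sign and $\gamma>0$ chosen so that $\Delta(x^0,0)=3/8$. The inverse function theorem with parameters gives positive numbers $r,\rho,r'$, with $\rho$ rational and $r'\le r/4$, and a bounded neighborhood $X$ of $x^0$, such that for all $x\in X$:
\begin{itemize}
\item $Q(r)\subset U$, the map $\Phi_x$ is injective on $Q(r)$, and $\frac14\le\Delta\le\frac12$ there;
\item $\Phi_x(Q(r/2))\supset Q(2\rho)$ and $\Phi_x(Q(r'))\subset Q(\rho/2)$.
\end{itemize}
Choose an integer $B$ so large that $\delta=3r/(4B)$ satisfies $\delta n\le r'$. Choose an integer $B'\ge2n/\rho$ for which $\rho B'$ is an integer. The number $T$ of trials and a constant $\eta\in[0,\frac18]$ are fixed below.

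\emph{Subprotocol.} For each residue $j$ modulo $T+1$, each agent $i$ enters a uniform vector $e_{ij}\in[0,1)^d$. Put $e_j=\sum_ie_{ij}$. Draw a hidden uniform residue $\ell$. For $k=1,\ldots,T$, trial $k$ consists of the following hidden computations.
\begin{enumerate}
\item Draw $J_k$ uniformly from $\{-B,\ldots,B\}^d$. Compute $u_k=\delta(J_k+e_{\ell+k})$ and $c_k=\Phi_x(u_k)$. Note that $u_k\in Q(r)$.
\item Round the coordinates of $B'c_k$, and test whether all results lie in $[-\rho B',\rho B')$. If $\theta_k$ is the vector of rounding shifts, this tests whether
\[
c_k\in W_k:=\theta_k/B'+[-\rho,\rho)^d.
\]
Note that $Q(\rho/2)\subset W_k\subset Q(2\rho)$.
\item Flip a coin with probability $\Delta(x,u_k)-\eta\,\mathbf 1[J_k=0]$. Accept if the test succeeded and the coin is $1$.
\end{enumerate}
Let $u$ be the first accepted $u_k$, or $u=\delta e_\ell$ if no trial is accepted. This selection uses hidden indicator bits, products and sums. Finally, open $c=\Phi_x(u)$.

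\emph{Distribution.} Fix $\C$ and an honest agent $h$. Add to the view of $\C$ all the $\theta_k$, and all the $e_{ij}$ with $i\ne h$. By Lemma~\ref{lem:ops}, each increment of this enlarged view before the opening has a law that depends only on the earlier view. Condition on the data that precede the subprotocol and on the enlarged view up to the opening. Then $\ell$, the $J_k$ and the $e_{hj}$ remain independent and uniform, and the coins keep their prescribed probabilities.

Condition also on $\ell$. The trials are then independent of each other and of $e_\ell$. Each $u_k$ is uniform on a cube of side $\delta(2B+1)$ that lies between $Q(r/2)$ and $Q(r)$. If $J_k=0$, then $u_k\in Q(r')$ and the test succeeds. Let $\mu_j$ be the conditional law of $\Phi_x(\delta e_j)$, which does not depend on $\ell$. By the change of variables formula, the law of $c_k$ restricted to the event that trial $k$ accepts is
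\[
\nu_k-\eta'\mu_{\ell+k},\qquad \eta'=\eta\,(2B+1)^{-d},
\]
where $\nu_k$ is Lebesgue measure on $W_k$ multiplied by $\gamma(\delta(2B+1))^{-d}$. The total mass $\alpha$ of $\nu_k$ is a constant, since $W_k$ has volume $(2\rho)^d$. So every trial rejects with the same probability $q=1-\alpha+\eta'$. Moreover $\frac12\le q<1$, because the coin has probability in $[\frac18,\frac12]$ and the test succeeds when $J_k=0$.

The conditional law of $c$ is therefore
\[
\sum_{k=1}^Tq^{k-1}\bigl(\nu_k-\eta'\mu_{\ell+k}\bigr)+q^T\mu_\ell .
\]
Averaging over $\ell$ replaces every $\mu_{\ell+k}$, and $\mu_\ell$, by the mean $\bar\mu$ of the $\mu_j$. The result is
\begin{equation}
\label{eq:law}
\sum_{k=1}^Tq^{k-1}\nu_k+\Bigl(q^T-\eta'\sum_{k=1}^Tq^{k-1}\Bigr)\bar\mu .
\end{equation}
Fix $T$ so large that the bracket is negative at $\eta=\frac18$. The bracket is positive at $\eta=0$ and is continuous in $\eta$. Fix $\eta$ so that it vanishes. Neither choice depends on $x$ or $\C$.

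Now~\eqref{eq:law} depends only on the $\theta_k$. Hence the joint law of $c$ and the enlarged view depends only on the view of $\C$ before the subprotocol. By the last assertion of Lemma~\ref{lem:ops}, the subprotocol is silent, including the opening.

\subsection{Proof of Theorem~\ref{thm:nec}}
\label{app:nec}

We use three facts about a $C^\infty$ map $h$ on an open subset of a Euclidean space. Dimension means Hausdorff dimension.
\begin{enumerate}[label=(S\arabic*),leftmargin=*]
\item The image of the set on which $dh$ has rank at most $\rho$ has dimension at most $\rho$~\cite[Theorem~3.4.3]{federer}.
\item If $Q$ has dimension at most an integer $\rho$, then $dh$ has rank at most $\rho$ almost everywhere on $h^{-1}(Q)$. Indeed, near a point of larger rank some $\rho+1$ components of $h$ form a submersion, and the corresponding projection of $Q$ is a null set.
\item If the zero set of $h$ has positive upper density at a point, the Taylor series of $h$ at that point is zero. Otherwise the zero set would locally lie in arbitrarily thin cones around the zeros of the lowest homogeneous term.
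\end{enumerate}

Let $\varepsilon<1/n$ be the leakage. If $\Sigma$ is open in $\RR^N$, it contains a point with trivial local group and we are done. Otherwise choose smooth local coordinates $(\tau,\sigma)$ for $s$, inside $U$, in which $\Sigma=\{\sigma=0\}$.

\emph{Step 1: Moving off $\Sigma$.} Let $\tau$ be random, with a smooth density of small compact support. Let $\Pr_\sigma$ refer to the execution on input $(\tau,\sigma)$. For small $\sigma$, the map $\tau\mapsto\kappa_i(\tau,\sigma)$ is a submersion on that support. So $\kappa_i(\tau,\sigma)$ has a density that is continuous in $\sigma$, and its law converges in statistical distance as $\sigma\to0$. Couple the two inputs so that their values of $\kappa_i$ agree with probability $1-o(1)$. For every event $\mathcal E$ determined by the view of agent $i$, this gives
\begin{equation}
\label{eq:close}
|\Pr\nolimits_\sigma(\mathcal E)-\Pr\nolimits_0(\mathcal E)|\le\varepsilon+o(1).
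\end{equation}

Fix $\eta>0$ with $\eta+n(\eta+\varepsilon)<1$. Choose $T$ so that, under $\Pr_0$, agent~1 has produced its output by step $T$ with probability greater than $1-\eta$. Put $\omega=(\omega_1,\ldots,\omega_T)$ and $z=(\tau,\omega)$. The law of $z$ is absolutely continuous, and the first $T$ steps are determined by $(z,\sigma)$.

\emph{Step 2: The views do not gain dimension.} A \emph{path} $\pi=(l_1,\ldots,l_T)$ specifies one piece for each step. Composing the corresponding smooth functions gives smooth maps $V_k^\pi(z,\sigma)$ and $y_k^\pi(z,\sigma)$. They are defined on an open set that contains every $(z,\sigma)$ whose execution follows $\pi$.

For each $z$, let $\pi(z)$ be the path followed at $(z,0)$, and let $\rho_k(z)$ be the rank of $\partial_zV_k^{\pi(z)}(z,0)$. The \emph{type} of $z$ is $(\pi(z),\rho_1(z),\ldots,\rho_T(z))$. There are countably many types. By (S1) and (S2), almost every $z$ satisfies, for all $k\le T$,
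\begin{equation}
\label{eq:sep}
V_k(z,0)\notin\{V_k(z',0):\ \rho_k(z')<\rho_k(z)\}.
\end{equation}
By inner regularity, choose a set $X$ of probability greater than $1-\eta$ that is a finite union of compact sets of constant type, on which~\eqref{eq:sep} holds and agent~1 has produced its output by step $T$. Put
\[
Q_{k,l,\rho}=\{V_k(z,0):\ z\in X,\ l_k(z)=l,\ \rho_k(z)=\rho\}.
\]
This set is compact, lies in piece $l$, and has dimension at most $\rho$. For fixed $k$, only finitely many of these sets are nonempty. They are pairwise disjoint, by~\eqref{eq:sep} and the disjointness of the pieces, and so lie at positive distance from each other. Let $Q_k$ be their union.

Let $\mathcal E_i$ be the event that $V_k\in Q_k$ at every step $k\le T$ performed by agent $i$. Then $\Pr_0(\mathcal E_i)>1-\eta$. Let $S$ be the set of pairs $(z,\sigma)$, with $z\in X$ and $\sigma$ small, whose execution satisfies every $\mathcal E_i$. By~\eqref{eq:close} and the choice of $\eta$, there is $c_0>0$ such that
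\begin{equation}
\label{eq:mass}
\Pr\{z:(z,\sigma)\in S\}\ge c_0\quad\text{for all small }\sigma .
\end{equation}

We claim that for $(z,\sigma)\in S$, with $\sigma$ small enough, the execution follows $\pi(z)$, and $V_k(z,\sigma)$ lies in the same set $Q_{k,l,\rho}$ as $V_k(z,0)$. Suppose this holds before step $k$. Then $V_k(z,\sigma)=V_k^{\pi(z)}(z,\sigma)$, which is close to $V_k(z,0)$ uniformly on $X$. It also lies in $Q_k$, so it lies in the same $Q_{k,l,\rho}$, and hence in the same piece. This proves the claim.

Consider the part of $S$ on which $z$ has a given type $(\pi,\rho_1,\ldots,\rho_T)$. By (S2), all minors of order $\rho_k+1$ of the \emph{full} Jacobian $\partial_{z,\sigma}V_k^\pi$ vanish almost everywhere on this part. By correctness, so does $y_{k^*}^\pi-f$, where $k^*$ is the step at which agent~1 produces its output on $\pi$.

By~\eqref{eq:mass}, Fubini's theorem and the reverse Fatou lemma, there is a set $X'$ of positive measure such that, for $z\in X'$, the set of $\sigma$ at which all these functions vanish has positive upper density at $0$. We may take $X'$ to have a single type. By (S3), these functions and all their $\sigma$-derivatives vanish on $X'\times\{0\}$. We fix this type and drop the superscript $\pi$.

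\emph{Step 3: Passing to power series.} Let $K_0\subset\CC$ be a countable algebraically closed field with $P\in K_0(s)[Z]$. Take $s$, $\omega$, $f$, the $y_k$, and all their partial derivatives in $(z,\sigma)$, and restrict them to $\sigma=0$. They generate a countable $K_0$-algebra of smooth functions of $z$. By the Lebesgue density theorem and (S3), there is $z^0\in X'$ at which each function in this algebra either is nonzero or has zero Taylor series. Let $a\in\Sigma$ and $\omega^0$ be the corresponding input and random numbers. We show that $f$ is admissible at $a$.

From now on we replace every function by its Taylor series at $(z^0,0)$. The nonzero series of the algebra are units of $\CC[[z-z^0]]$, so they generate a subfield of that ring. A monic irreducible polynomial over this subfield has a unit as its discriminant, so it splits in $\CC[[z-z^0]]$ by Hensel's lemma. The subfield therefore has an algebraic closure $K\subset\CC[[z-z^0]]$. The subfield is closed under the derivatives $\partial_z$, and hence so is $K$. Put
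\[
R=K[[\sigma]],\qquad M=\operatorname{Frac}R .
\]
The ring $R$ contains the coordinates of $s$ and $\omega$ and all the $y_k$. It is closed under $\partial_z$ and $\partial_\sigma$. The Jacobian of $(s,\omega)$ with respect to $(z,\sigma)$ is invertible over $R$, so $R$ is closed under $\partial_s$ and $\partial_\omega$ too. By Step~2 and the choice of $z^0$:
\begin{itemize}
\item $y_{k^*}=f$ in $R$;
\item the full Jacobian of $V_k$ has rank $\rho_k$ over $M$, and $\partial_zV_k$ already has rank $\rho_k$ at the base point.
\end{itemize}

\emph{Step 4: The field of a view.} Fix $k$. Choose a tuple $v$ of $\rho_k$ components of $V_k$, and $\rho_k$ of the coordinates $z$, whose Jacobian is invertible at the base point. Let $w$ consist of the remaining coordinates $z$ together with \emph{all} the coordinates $\sigma$. Then $(v,w)$ is a formal coordinate system. Its Jacobian is invertible over $R$, so its commuting derivations $\partial/\partial v_j$ and $\partial/\partial w_j$ preserve $R$. Define the field
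\[
E_k=\{c\in M:\ \partial c/\partial w_j=0\ \text{for all }j\}.
\]
Equivalently, $c\in E_k$ when $dc$ is a linear combination of the $dv_j$. The differentials of all components of $V_k$ are such combinations, because the full Jacobian has rank $\rho_k$. The chain rule then gives $y_k\in E_k$. Also, $E_k$ is closed under every $\partial/\partial v_j$.

We claim that $E_k\subset R$. Let $D_j$ be the derivation among the $\partial/\partial w$ that belongs to $\sigma_j$. It equals $\partial_{\sigma_j}$ plus an $R$-linear combination of the $\partial_z$, and the latter do not lower the order in $\sigma$. Let $c=p/q\in E_k$, with $p,q\in R$. Choose a monomial $\sigma^\alpha$ of least total degree occurring in $q$. Modulo $\sigma$, the series $D^\alpha q$ is $\alpha!$ times the coefficient of that monomial, so it is a unit of $R$. Since every $D_j$ annihilates $c$, we have $D^\alpha p=c\,D^\alpha q$. Hence $c\in R$.

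It follows that $E_k$ is \emph{algebraically closed}. Indeed, the discriminant of a monic irreducible polynomial over $E_k$ is a nonzero element of the field $E_k\subset R$, and so is a unit of $R$. The residue field $K$ is algebraically closed, so the polynomial splits in $R$ by Hensel's lemma. A derivation that vanishes on $E_k$ vanishes on every element algebraic over it. The roots therefore lie in $E_k$.

\emph{Step 5: The subnormal chain.} Define subfields of $M$ by
\[
F_0=K_0(s,\omega),\qquad F_k=F_{k-1}E_k .
\]
The components of $V_k$ lie in $F_{k-1}$, since they are coordinates of $(s,\omega)$ or earlier $y_j$. By induction, each $F_k$ is closed under $\partial_s$ and $\partial_\omega$. For if $\partial$ is one of these derivations and $c\in E_k$, then
\[
\partial c=\sum_j\frac{\partial c}{\partial v_j}\,\partial v_j\in F_{k-1}E_k .
\]

Write $F=F_{k-1}$, $E=E_k$ and $E^0=F\cap E$. The $dv_j$ have coefficients in $F$ with respect to $ds$ and $d\omega$. So the derivations that annihilate $v$ have a basis $\mathcal D$ made of $F$-linear combinations of $\partial_s$ and $\partial_\omega$. The members of $\mathcal D$ preserve $F$, and their common field of constants in $M$ is $E$.

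The fields $F$ and $E$ are linearly disjoint over $E^0$, by the usual argument for constants~\cite{kolchin}. Suppose that elements $e_j\in E$ are linearly independent over $E^0$ but not over $F$. Take a shortest relation $\sum_jb_je_j=0$ with $b_j\in F$ and $b_1=1$. Each member of $\mathcal D$ turns it into a shorter relation, and so annihilates every $b_j$. Then all $b_j$ lie in $E^0$, a contradiction.

Let $E^1\subset E$ be the algebraic closure of $E^0$, which exists by Step~4. The extension $FE^1/F$ is Galois. So the Galois group of $P$ over $FE^1$ is normal in its Galois group over $F$. The fields $FE^1$ and $E$ are linearly disjoint over the algebraically closed field $E^1$. Hence $FE/FE^1$ is a regular extension~\cite[Ch.~VIII, \S\S3--4]{lang}, and it leaves the Galois group of $P$ unchanged. Writing $H_k$ for the Galois group of $P$ over $F_k$, we obtain
\[
H_0\trianglerighteq H_1\trianglerighteq\cdots\trianglerighteq H_T .
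\]

We have $H_0=\Gamma$, because $K_0(s,\omega)$ and $\CC(s)$ are both regular extensions of $K_0(s)$. We have $H_T\le\Gamma_f$, because $f=y_{k^*}\in F_T$. Finally,
\[
R\subset\CC[[s-a,\omega-\omega^0]]\subset M_a[[\omega-\omega^0]].
\]
The field $M_a$ is algebraically closed in the fraction field of the last ring, so the Galois group of $P$ over that fraction field is $\Gamma_a$. That field contains $F_T$, which gives $\Gamma_a\le H_T$. Thus $f$ is admissible at $a$.

\subsection{Proof of Theorem~\ref{thm:char}}
\label{app:char}

Theorem~\ref{thm:suff} shows that (i) implies (ii). Since $\Omega_\psi$ is open, (ii) implies (iii).

Assume (iii). By Lemma~\ref{lem:alg}(iii), the inadmissible points of $\Omega_\psi$ form a semialgebraic set. It is therefore a finite union of connected Nash submanifolds~\cite{bcr}. Let $\Sigma$ be one of them. By analyticity, the set on which $\kappa_i|_\Sigma$ is a submersion is either empty or open and dense in $\Sigma$.

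If this set were nonempty for every $i$, some open part of $\Sigma$ would be concealed and would lie in one of the neighborhoods given by (iii). That contradicts Theorem~\ref{thm:nec}. So for some $i$ the map $\kappa_i|_\Sigma$ is nowhere a submersion. By Sard's theorem the semialgebraic set $\kappa_i(\Sigma)$ has measure zero, and hence lies in the zero set of a nonzero polynomial. Multiply $\psi_i$ by this polynomial. After doing so for each of the finitely many manifolds $\Sigma$, the set $\Omega_\psi$ contains no inadmissible point. This proves (i).

\end{document}
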